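# Superlinear convergence of a quasi-Newton penalty barrier method on degenerate strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the overall speed of Armand's BFGS penalty barrier method as the barrier parameter $\mu$ tends to zero. The data are convex with Lipschitz gradients, and some Lagrangian is strongly convex. There must also be a Karush-Kuhn-Tucker multiplier whose Lagrangian is strongly convex near the solution. Neither a constraint qualification nor strict complementarity is assumed. With suitably scaled stopping tolerances, the penalty parameters stabilize, and a geometric decrease of $\mu$ gives accuracy $\epsilon$ in a total of $O(\log(1/\epsilon))$ BFGS iterations. When the Hessians are also Lipschitz near the solution, we give an adaptive rule, based on extrapolation in $\sqrt\mu$, under which $\mu$ tends to zero q-superlinearly, eventually with one unit BFGS step per value of $\mu$. This holds from any starting point and any positive definite initial matrix. The multipliers then converge to an explicit center of the dual optimal set, which depends on the curvature of the data.

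**Key words.** BFGS algorithm, central path, convex programming, degeneracy, extrapolation, interior point method, superlinear convergence.

**AMS subject classification.** 65K05, 90C25, 90C51, 90C53.

## 1 Introduction

This paper deals with the problem

$$\begin{cases}\min f(x),\\ c(x)\le 0,\end{cases}\tag{1.1}$$

in which $f$ and the $m$ components of $c$ are smooth convex functions on $\mathbb R^n$. The method of Armand [1] replaces (1.1) by a sequence of penalized barrier problems

$$\min_{x,s}\ \varphi(x,s):=f(x)+\sigma^\top s-\mu\sum_{i=1}^m\log\big((s_i-c_i(x))\,s_i\big).\tag{1.2}$$

Each of them is solved approximately by primal-dual BFGS steps, called inner iterations. An outer iteration ends with a decrease of $\mu$ and a possible increase of the penalty vector $\sigma$. As in the earlier methods [2, 3], the inner iterates converge q-superlinearly for fixed parameters. Under the Slater condition and strict complementarity, it is also shown in [1] that the outer iterates converge, and that the multipliers tend to a point called the $\sigma$-center. No rate is given for the whole process.

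Problem (1.2) has a solution even if (1.1) has no strictly feasible point, and its multipliers lie in the box $0<\lambda<\sigma$. The method therefore has a central path on problems where the usual one does not exist. We ask whether it can follow this path superlinearly when the multipliers form an arbitrary, possibly unbounded, set and strict complementarity fails. For a quasi-Newton method this raises a prior question. The Hessian of the Lagrangian depends on the multiplier, so which Hessian should the BFGS matrices approximate?

We answer both questions under Assumption 2.1 below. For data with Lipschitz gradients, it holds as soon as $f$ is strongly convex and a multiplier exists. With the stopping tolerances of Section 2, the results are the following.

1. The penalty vector stabilizes (Proposition 3.1). With a geometric decrease of $\mu$ and warm starts, the sequence of all inner iterates converges r-linearly in $x$ (Theorem 4.2). No second derivatives are needed.
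2. If the Hessians are Lipschitz near the solution and the relative tolerances tend to zero, the multipliers converge (Theorem 3.6). Their limit maximizes the function that defines the $\sigma$-center, plus a curvature term.
3. Under the same smoothness, an adaptive choice of $\mu$ and an extrapolated starting point give $\mu^{j+1}/\mu^j\to0$ and $\|x^j-x^*\|^2\le C\mu^j\le (C'/j)^{j/3}$. Every late outer iteration consists of one BFGS iteration with unit step length (Theorem 5.3).

The third is the main result. The linear system, merit function, line search, BFGS formula and penalty update of [1] are unchanged, and no active set is estimated. We only specify choices that [1] leaves to the user. The proof rests on two facts. The estimates for the inner iterations can be made uniform in $\mu$, and the central path is asymptotically a parabola in $\sqrt\mu$, in a norm adapted to the barrier.

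We now compare with earlier work. The local theory of quasi-Newton interior point methods assumes independent active gradients and strict complementarity [20]. With exact Hessians, independence was removed by Ralph and Wright [15] and by Vicente and Wright [18], who keep strict complementarity. Without the latter, standard Newton steps converge only linearly [14]. Superlinear methods that avoid it are known for linear complementarity problems [13, 16, 17]. Outside interior point methods, stabilized SQP needs neither hypothesis and applies to nonconvex problems [6]. Fernández [5] proved superlinear convergence of a quasi-Newton version. These two results are local, and each iteration solves an inequality constrained subproblem. Theorem 5.3 is global and needs one linear system per iteration. We know of no earlier superlinear result for an interior point method on general nonlinear convex constraints, even with exact Hessians, that dispenses with both a constraint qualification and strict complementarity. The complexity bounds of [8, 10] concern other settings and use exact Newton matrices. For unconstrained BFGS, global rates of the form $(C/j)^{j}$ are known, see [11] and its references.

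Several of our tools come from the literature. Extrapolation along a barrier trajectory is due to Fiacco and McCormick [7]. The role of $\sqrt\mu$ without strict complementarity appears in [12, 16, 17, 19]. Proposition 3.1 is related to the bounds on multipliers of Haeser, Hinder and Ye [9]. The BFGS matrices are controlled with the potential function of Byrd and Nocedal [4].

Section 2 recalls the method. Section 3 studies the penalty vector and the central path, Section 4 counts the inner iterations, and Section 5 proves the main result. The estimates on the merit function and on the BFGS steps are proved in two appendices.

## 2 Notation and assumptions

Inequalities, products and quotients of vectors are taken componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. The Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$, and $\nabla c$ is the matrix with columns $\nabla c_i$. We set $h(r)=r-1-\log r\ge0$ for $r>0$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem and on the run, but not on $\mu$ or on an iteration index. We write $X\asymp Y$ when $X/C\le Y\le CX$.

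**Assumption 2.1** (i) The functions $f$ and $c_i$ are convex with Lipschitz gradients, and $\ell(\cdot,\lambda)$ is strongly convex for some $\lambda\in\mathbb R^m$.

(ii) Problem (1.1) has a primal-dual solution $(x^*,\lambda^*)$ such that $\ell(\cdot,\lambda^*)$ is strongly convex, with modulus $\kappa$, on a ball $\Omega$ of center $x^*$ and radius $r_0$.

Part (i) is the setting of [1]. Part (ii) is used here instead of the Slater condition. It implies that $x^*$ is the only solution. The next assumption is needed only from Lemma 3.4 to the end of Section 3, and in Section 5.

**Assumption 2.2** The functions $f$ and $c_i$ are twice continuously differentiable near $x^*$, and their Hessians at $x$ differ from those at $x^*$ by $O(\|x-x^*\|)$.

For given $\sigma>0$, $\mu>0$ and $z=(x,s,\lambda)$, define

$$t=\sqrt\mu,\qquad w=(s-c(x),\,s),\qquad y=(\lambda,\,\sigma-\lambda),\qquad v=wy/\mu ,$$

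and $\mathcal Z_\sigma=\{z:w>0,\ y>0\}$. For every $\lambda\in\mathbb R^m$, one has

$$f(x)+\sigma^\top s=\ell(x,\lambda)+y^\top w.\tag{2.1}$$

Up to an additive constant, the merit function of [1] is $\psi=\varphi+\tau\mu\sum_{i=1}^{2m}h(v_i)$, where $\tau>0$. Its unique minimizer $\hat z\in\mathcal Z_\sigma$ is characterized by $\nabla_x\ell=0$ and $v=e$ [1, Propositions 3.2 and 3.4].

An inner iteration starts from $z\in\mathcal Z_\sigma$ and a symmetric positive definite matrix $M$. The direction $d=(d^x,d^s,d^\lambda)$ is the unique solution of

$$Md^x+\nabla c\,d^\lambda=-\nabla_x\ell,\qquad a+b=e/v-e,\tag{2.2}$$

where $a=(d^s-\nabla c^\top d^x,\,d^s)/w$ and $b=(d^\lambda,-d^\lambda)/y$. By [1, Lemma A.1],

$$D:=-\frac{\nabla\psi(z)^\top d}{\mu}=\frac{(d^x)^\top Md^x}{\mu}+\sum_{i=1}^{2m}v_ia_i^2+\tau\sum_{i=1}^{2m}\frac{(1-v_i)^2}{v_i}.\tag{2.3}$$

Starting from $\alpha=1$, the step length is reduced by factors in $[\xi,\xi']\subset(0,1)$ until $z_+=z+\alpha d$ lies in $\mathcal Z_\sigma$ and

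$$\psi(z_+)\le\psi(z)-\omega\alpha\mu D,\tag{2.4}$$

where $\omega\in(0,\frac12)$. The matrix is then replaced by

$$M_+=M-\frac{M\delta\delta^\top M}{\delta^\top M\delta}+\frac{\gamma\gamma^\top}{\gamma^\top\delta},\qquad \delta=x_+-x,\quad \gamma=\nabla_x\ell(x_+,\lambda_+)-\nabla_x\ell(x,\lambda_+).\tag{2.5}$$

We set $M_+=M$ if $\delta=0$, and we count $d=0$ as a unit step. The stopping test uses the scaled residuals

$$P(z)=\|\nabla_x\ell(x,\lambda)\|/t,\qquad R(z)=\max\big\{P(z),\ \|(v_i-1)_{i\le m}\|,\ \|(v_i-1)_{i>m}\|\big\}.$$

A vector $\underline\sigma>0$ is fixed. The initial data $\sigma^1\ge\underline\sigma$, $\mu^1>0$, $z_1^1\in\mathcal Z_{\sigma^1}$ and the first positive definite matrix are arbitrary. We write $t_j=\sqrt{\mu^j}$.

ALGORITHM A (outer iteration $j$).

1. Starting from $z_1^j$, repeat inner iterations with parameters $(\sigma^j,\mu^j)$ until $R\le\eta_j$. Call the last point $z^j$ and its residual $R_j$.
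2. For each $i$, set $\sigma_i^{j+1}=\sigma_i^j$ if $\sigma^j_i\ge\lambda^j_i+\underline\sigma_i$, and $\sigma_i^{j+1}=\max(1.1\sigma_i^j,\lambda_i^j+\underline\sigma_i)$ otherwise.
3. Choose $\mu^{j+1}$, $\eta_{j+1}$ and $z_1^{j+1}\in\mathcal Z_{\sigma^{j+1}}$. Keep the current matrix.

Throughout the paper, $\mu^j\to0$ and $0<\eta_j\le\frac12$. The test in Step 1 is made after each inner iteration, so at least one is performed. This is Algorithm A of [1] with the tolerances $\epsilon^j=\eta_j(t_j,\mu^j,\mu^j)$. Step 1 terminates by [1, Theorem 3.5].

## 3 The path of the penalized barrier problems

We first show that the penalty vector is eventually constant. We then describe the path of minimizers $\hat z$ for its final value.

**Proposition 3.1** *Under Assumption 2.1, the sequence $\{\sigma^j\}$ is stationary. Its final value $\sigma$ satisfies $\lambda^*<\sigma$ for some multiplier $\lambda^*$ as in Assumption 2.1 (ii).*

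Proof. Take any $\sigma>0$ and $z\in\mathcal Z_\sigma$ with $R(z)\le\frac12$. Let $r=\|x-x^*\|$ and $y^*=(\lambda^*,\sigma-\lambda^*)$. We write (2.1) for $\lambda$ and for $\lambda^*$, and use $\ell(x^*,\lambda)\le f(x^*)$ and convexity:

$$\ell(x,\lambda^*)-f(x^*)+(y^*)^\top w\le\ell(x,\lambda)-\ell(x^*,\lambda)+y^\top w\le\tfrac12tr+3m\mu .$$

Assumption 2.1 gives $\ell(x,\lambda^*)-f(x^*)\ge\frac\kappa2r\min(r,r_0)$. If $t\le\kappa r_0/2$, one also has $\frac12tr\le\frac\kappa4r\min(r,r_0)+\frac{\mu}{4\kappa}$. Hence

$$\frac\kappa4r\min(r,r_0)+(\lambda^*)^\top(s-c(x))+(\sigma-\lambda^*)^\top s\le\Big(3m+\frac1{4\kappa}\Big)\mu.\tag{3.1}$$

Apply this to $z^j$ for large $j$. Each $\{\sigma_i^j\}$ is stationary or tends to infinity. In the first case, Step 2 gives $\sigma_i^j-\lambda_i^j\ge\underline\sigma_i$, so $s_i^j\le C\mu^j$. In the second case, $\sigma_i^j>\lambda_i^*$. Thus every term $(\sigma_i^j-\lambda_i^*)s_i^j$ is at least $-C\mu^j$, and by (3.1) it is also at most $C\mu^j$. If $\sigma_i^j\to\infty$, it follows that

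$$\sigma_i^j-\lambda_i^j\ge\frac{\mu^j}{2s_i^j}\ge\frac{\sigma_i^j-\lambda_i^*}{C}\to\infty .$$

Step 2 then stops increasing $\sigma_i^j$, a contradiction. So $\{\sigma^j\}$ is stationary.

Now $s^j\to0$, and $x^j\to x^*$ by (3.1). The bounded sequence $\{\lambda^j\}$ has a limit point $\tilde\lambda\le\sigma-\underline\sigma$, which is a multiplier by the stopping test. For small $\beta>0$, the multiplier $(1-\beta)\tilde\lambda+\beta\lambda^*$ is smaller than $\sigma$, and its Lagrangian has modulus $\beta\kappa$ on $\Omega$. □

From now on, $\sigma$ is the final penalty vector, $\lambda^*<\sigma$, and $\mu$ is sufficiently small. We measure the distance from $z$ to $\hat z$ by

$$G(z)=\frac{\psi(z)-\psi(\hat z)}\mu,\qquad E(z)=\frac{\|x-\hat x\|}t+\|\pi(z)-e\|,\qquad\text{where }\ \pi(z)=\Big(\frac w{\hat w},\frac y{\hat y}\Big).$$

The next two lemmas compare $R$, $G$ and $E$ uniformly in $\mu$. Their proofs are in Appendix A.1.

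**Lemma 3.2** *Let Assumption 2.1 hold. If $z\in\mathcal Z_\sigma$, $x\in\Omega$ and $\lambda\ge\beta\lambda^*$ with $0<\beta\le1$, then*

$$G(z)\le\frac{P(z)^2}{2\beta\kappa}+(1+\tau)\sum_{i=1}^{2m}h(v_i).\tag{3.2}$$

*If $z\in\mathcal Z_\sigma$ and $R(z)\le\frac12$, then*

$$\|x-x^*\|^2+\|s\|+|f(x)-f(x^*)|\le C\mu,\qquad\lambda\ge\lambda^*/C,\qquad G(z)\le CR(z)^2.\tag{3.3}$$

**Lemma 3.3** *Let Assumption 2.1 hold and fix $\Delta>0$. On $\{z\in\mathcal Z_\sigma:G(z)\le\Delta\}$, the vector $\pi(z)$ stays in a compact subset of the open positive orthant that does not depend on $\mu$, and*

$$\|x-x^*\|\le Ct,\qquad\lambda\ge\lambda^*/C,\qquad G(z)\asymp E(z)^2 .$$

*Conversely, if $E(z)\le\frac12$, then $z\in\mathcal Z_\sigma$ and $G(z)\le CE(z)^2$.*

We now split the constraints into three sets. Let $B$ contain the indices with $c_i(x^*)<0$, let $N$ contain those for which $\lambda_i>0$ for some multiplier, and let $T$ contain the others. Strict complementarity means $T=\emptyset$. Under Assumption 2.2, write $g_i=\nabla c_i(x^*)$ and $H(\lambda)=\nabla^2_{xx}\ell(x^*,\lambda)$, and define

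$$\Theta(\lambda)=\min_u\Big\{\tfrac12u^\top H(\lambda)u-\sum_{i\in T}\log(-g_i^\top u)\ :\ g_i^\top u=0\ (i\in N),\ \ g_i^\top u<0\ (i\in T)\Big\}.\tag{3.4}$$

With $\mathcal D$ the set of multipliers such that $\lambda_N>0$ and $\lambda<\sigma$, consider

$$\max_{\lambda\in\mathcal D}\ \sum_{i\in N}\log\lambda_i+\sum_{i=1}^m\log(\sigma_i-\lambda_i)+\Theta(\lambda).\tag{3.5}$$

Without the last term, this problem defines the $\sigma$-center of [1]. That term vanishes when $T=\emptyset$.

**Lemma 3.4** *Under Assumptions 2.1 and 2.2, problem (3.5) has a unique solution $\lambda^\circ$. The matrix $H^\circ=H(\lambda^\circ)$ is positive definite, and (3.4) has a unique solution $u$ at $\lambda^\circ$. There exist $p\in\mathbb R^n$ and $\lambda'\in\mathbb R^m$ such that*

$$H^\circ u+\nabla c(x^*)\lambda'=0,\qquad\lambda'_B=0,\qquad\lambda_i'=-1/g_i^\top u\quad(i\in T),\tag{3.6}$$

$$\frac1{\sigma_i-\lambda_i^\circ}-g_i^\top p-\frac12u^\top\nabla^2c_i(x^*)u=\frac1{\lambda_i^\circ}\quad(i\in N).\tag{3.7}$$

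Proof. By convexity, some multiplier has $\lambda_N>0$. Moving slightly from $\lambda^*$ toward it shows that $\mathcal D\ne\emptyset$. The set $\mathcal D$ is bounded and relatively open in the affine space $\{\lambda:\lambda_{B\cup T}=0,\ \nabla_x\ell(x^*,\lambda)=0\}$. If $\lambda\ge0$ and $\lambda_N>0$, then $H(\lambda)\succeq\beta H(\lambda^*)\succ0$ for small $\beta>0$.

Problem (3.4) is feasible. Otherwise, Motzkin's theorem of the alternative gives a relation $\sum_{i\in N\cup T}\beta_ig_i=0$ with $\beta_T\ge0$ and $\beta_T\ne0$. Adding a small multiple of these coefficients to a point of $\mathcal D$ gives a multiplier with a positive component in $T$, which is impossible.

The objective of (3.4) is strongly convex and tends to infinity at the relative boundary. It thus has a unique minimizer $u(\lambda)$, which is smooth in $\lambda_N>0$ by the implicit function theorem. Therefore $\partial\Theta/\partial\lambda_i=\frac12u(\lambda)^\top\nabla^2c_i(x^*)u(\lambda)$ for $i\in N$. As a minimum of affine functions, $\Theta$ is concave and bounded above on $\mathcal D$. The objective of (3.5) is then strictly concave and tends to $-\infty$ at the relative boundary of $\mathcal D$, so it has a unique maximizer. Equations (3.6) and (3.7) are the optimality conditions of (3.4) and (3.5). □

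Let $\lambda_i''=-1/c_i(x^*)$ for $i\in B$ and $\lambda_i''=0$ otherwise. Define the parabola $\bar z(t)$ by

$$\bar x(t)=x^*+tu+t^2p,\qquad\bar s(t)=\frac{t^2e}{\sigma-\lambda^\circ},\qquad\bar\lambda(t)=\lambda^\circ+t\lambda'+t^2\lambda''.$$

For a displacement $\zeta=(\zeta^x,\zeta^s,\zeta^\lambda)$, define the norm

$$\|\zeta\|_t=\|\zeta_N^\lambda\|+\frac{\|\zeta^x\|+\|\zeta_T^\lambda\|}t+\frac{\sum_{i\in N}|g_i^\top\zeta^x|+\|\zeta^s\|+\|\zeta_B^\lambda\|}{t^2}.$$

It satisfies

$$\|\zeta\|_{t'}\le(t/t')^2\|\zeta\|_t\qquad\text{for }t'\le t.\tag{3.8}$$

**Proposition 3.5** *Under Assumptions 2.1 and 2.2, one has $E(\bar z(t))\le Ct$. Moreover, for every $z$ with $\|x-\bar x(t)\|\le t$,*

$$E(z)+t\ \asymp\ \|z-\bar z(t)\|_t+t.\tag{3.9}$$

Proof. By (3.6), $\nabla_x\ell(\bar x,\bar\lambda)=t(H^\circ u+\nabla c(x^*)\lambda')+O(t^2)=O(t^2)$. Taylor's formula, (3.6) and (3.7) give the following values at $\bar z(t)$.

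| index | $\bar w$ | $\bar y$ |
|---|---|---|
| $i\in N$ | $t^2/\lambda_i^\circ+O(t^3)$ | $\lambda_i^\circ+O(t)$ |
| $i\in T$ | $t/\lambda_i'+O(t^2)$ | $t\lambda_i'$ |
| $i\in B$ | $1/\lambda_i''+O(t)$ | $t^2\lambda_i''$ |
| $m+i$ | $t^2/(\sigma_i-\lambda_i^\circ)$ | $\sigma_i-\lambda_i^\circ+O(t)$ |

Hence $\bar z(t)\in\mathcal Z_\sigma$ and $R(\bar z(t))=O(t)$. Lemmas 3.2 and 3.3 yield $E(\bar z(t))\le Ct$. In particular, $\hat w$ and $\hat y$ have the orders of magnitude shown in the table.

Let $\zeta=z-\bar z(t)$ and $S=\|\zeta^x\|/t+\|\pi(z)-\pi(\bar z(t))\|$. Since $|E(z)-S|\le E(\bar z(t))\le Ct$, it suffices to prove $S\asymp\|\zeta\|_t$. Both $x$ and $\bar x(t)$ are within $O(t)$ of $x^*$, so the components of $\pi(z)-\pi(\bar z(t))$ are

$$\frac{\zeta_i^s-g_i^\top\zeta^x+O(t\|\zeta^x\|)}{\hat w_i},\qquad\frac{\zeta_i^s}{\hat s_i},\qquad\frac{\zeta_i^\lambda}{\hat\lambda_i},\qquad\frac{-\zeta_i^\lambda}{\sigma_i-\hat\lambda_i}\qquad(1\le i\le m).$$

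The table gives $S\le C\|\zeta\|_t$. Conversely, $\|\zeta^x\|/t\le S$, and the second and third families bound the terms of $\|\zeta\|_t$ in $\zeta^s$ and $\zeta^\lambda$ by $CS$. The first family, for $i\in N$, then bounds $|g_i^\top\zeta^x|/t^2$ by $CS$. □

**Theorem 3.6** *Let Assumptions 2.1 and 2.2 hold and let $\eta_j\to0$. Then, for large $j$,*

$$\|z^j-\bar z(t_j)\|_{t_j}\le C(R_j+t_j).\tag{3.10}$$

*In particular, $\lambda^j\to\lambda^\circ$ and $(x^j-x^*)/t_j\to u$. The vector $u$ is nonzero if and only if strict complementarity fails.*

Proof. Lemmas 3.2 and 3.3 give $E(z^j)\le CR_j\to0$. Together with $E(\bar z(t_j))\le Ct_j$, this implies $\|x^j-\bar x(t_j)\|\le t_j$ for large $j$, so (3.9) applies. The last assertion follows from (3.4). □

**Example 3.7** Let $n=1$, $f(x)=c_1(x)=x^2/2$ and $c_2(x)=-x$. The only feasible point is $0$, and the multipliers form the half-line $\lambda_1\ge0$, $\lambda_2=0$. Both assumptions hold, while the Slater condition and strict complementarity fail. Here $\Theta(\lambda)=\frac12+\frac12\log(1+\lambda_1)$, so $\lambda_1^\circ$ exceeds the value $\sigma_1/2$ given by the $\sigma$-center. For instance, $\sigma_1=7/2$ gives $\lambda_1^\circ=2$. The two points also have different Hessians $1+\lambda_1$.

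## 4 Counting the inner iterations

Let $K_J$ be the total number of inner iterations in the first $J$ outer iterations. The following bound requires no hypothesis on the matrices. In it, $G$ and $P$ at $z_1^j$ refer to the parameters of outer iteration $j$.

**Proposition 4.1** *Let Assumption 2.1 hold. If the sequence $\{G(z_1^j)\}$ is bounded, then*

$$K_J\le C\sum_{j=1}^J\log\frac{1+P(z_1^j)}{\eta_j}.$$

See Appendix B.2 for the proof. A first consequence concerns the warm start suggested in [1].

**Theorem 4.2** *Let Assumption 2.1 hold and fix $\theta\in(0,1)$. Take $\mu^{j+1}=\theta\mu^j$, $\eta_j=\frac12$ and $z_1^{j+1}=z^j$. Then $K_J=O(J)$, and the $x$-components of all the inner iterates, taken in order, converge r-linearly to $x^*$. As $\epsilon\to0$, a point with*

$$\|x-x^*\|\le\epsilon,\qquad|f(x)-f(x^*)|\le\epsilon,\qquad c(x)\le\epsilon e$$

*is obtained after $O(\log(1/\epsilon))$ inner iterations.*

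Proof. By (3.3), $x^j\in\Omega$ and $\lambda^j\ge\lambda^*/C$ for large $j$. For the parameter $\mu^{j+1}$, the point $z^j$ has $P\le1/(2\sqrt\theta)$ and $1/(2\theta)\le v_i\le3/(2\theta)$. By (3.2), $\{G(z_1^{j+1})\}$ is bounded, and Proposition 4.1 gives $K_J=O(J)$. Lemma 3.3 gives $\|x-x^*\|\le Ct_j$ throughout outer iteration $j$, which proves r-linear convergence. The last assertion follows from (3.3) and $c(x^j)<s^j$. □

With warm starts, no choice of barrier parameters improves on linear convergence in general. The following example adapts the obstruction of [14] to the shifted system.

**Example 4.3** Let $f(x)=x^2/2$ and $c(x)=-x$. Start with $x=\lambda$ and $M=1$, and take $z_1^{j+1}=z^j$. The relations $x=\lambda>0$ and $M=1$ are preserved, and (2.2) reduces to

$$\Big(2x+\frac{s\sigma}{\sigma-x}\Big)d^x=\mu\,\frac{\sigma-2x}{\sigma-x}-x^2 .$$

Thus $x_+\ge x/2$ whenever $x\le\sigma/2$, whatever the value of $\mu$.

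## 5 Overall algorithm

Theorem 3.6 suggests predicting the next point by quadratic extrapolation in $t$. This does not require knowing $B$, $N$ or $T$. However, a large decrease of $t$ amplifies the errors in the previous iterates, and the accuracy of a BFGS step is not known in advance. We therefore prescribe the tolerances $\eta_j=2^{-j}$, and let the decrease of $t$ depend on the margin by which the last three stopping tests were passed. We set $\varepsilon_{-1}=\varepsilon_0=1$.

RULE E (Step 3 of Algorithm A, with $\eta_j=2^{-j}$).

1. Compute $\varepsilon_j=(R_j+t_j)/\eta_j$ and
$$\theta_j=\tfrac14\min\big\{1,\ \max(\varepsilon_{j-2},\varepsilon_{j-1},\varepsilon_j)\big\}^{1/3}.$$
2. Set $t_{j+1}=\theta_jt_j$ and $\mu^{j+1}=t_{j+1}^2$.
3. If $j\ge3$, let $\tilde z^{j+1}$ be the value at $t_{j+1}$ of the polynomial of degree at most two that equals $z^i$ at $t_i$ for $i=j-2,j-1,j$.
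4. Set $z_1^{j+1}=\tilde z^{j+1}$ if $j\ge3$ and $\tilde z^{j+1}\in\mathcal Z_{\sigma^{j+1}}$. Otherwise set $z_1^{j+1}=z^j$.

Since $0<\theta_j\le\frac14$, one has $t_j\le C4^{-j}=C\eta_j^2$. So $\mu^j\to0$ and $\{\varepsilon_j\}$ is bounded. It follows that

$$\max(\varepsilon_{j-2},\varepsilon_{j-1},\varepsilon_j)\asymp\theta_j^3.\tag{5.1}$$

**Lemma 5.1** *Let Assumptions 2.1 and 2.2 hold and use Rule E. For large $j$, one has $z_1^j=\tilde z^j$, and every iterate $z$ of outer iteration $j$, including $z_1^j$, satisfies*

$$G(z)\le C\eta_j^2,\qquad E(z)+\|x-x^*\|+\|\lambda-\lambda^\circ\|\le C\eta_j.\tag{5.2}$$

Proof. Let $l_{j-2},l_{j-1},l_j$ be the Lagrange interpolation weights at $t_{j+1}$. Because $\bar z$ has degree at most two,

$$\tilde z^{j+1}-\bar z(t_{j+1})=\sum_{i=j-2}^jl_i\big(z^i-\bar z(t_i)\big).$$

Consecutive nodes have ratio at most $\frac14$. The product formula for the weights then gives

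$$|l_{j-2}|\le\frac{2t_{j-1}t_j}{t_{j-2}^2},\qquad|l_{j-1}|\le\frac{2t_j}{t_{j-1}},\qquad|l_j|\le2 .$$

From (3.8) and (3.10), we obtain

$$\|\tilde z^{j+1}-\bar z(t_{j+1})\|_{t_{j+1}}\le C\sum_{i=j-2}^j|l_i|\frac{t_i^2}{t_{j+1}^2}\,\eta_i\varepsilon_i\le C\eta_j\Big(\frac{\varepsilon_{j-2}+\varepsilon_{j-1}}{\theta_{j-1}\theta_j^2}+\frac{\varepsilon_j}{\theta_j^2}\Big).$$

By (5.1) at $j-1$ and at $j$, one has $\varepsilon_{j-2}+\varepsilon_{j-1}\le C\min(\theta_{j-1},\theta_j)^3$ and $\varepsilon_j\le C\theta_j^3$. The last parenthesis is therefore bounded. Proposition 3.5 now gives $E(\tilde z^{j+1})\le C\eta_{j+1}$ for large $j$. By Lemma 3.3, this point lies in $\mathcal Z_\sigma$ and $G(\tilde z^{j+1})\le C\eta_{j+1}^2$.

The function $G$ does not increase during an outer iteration. Lemma 3.3 thus gives the bounds on $G$, $E$ and $x$ in (5.2). Finally, $\|\lambda-\hat\lambda\|\le CE(z)$, and $\|\hat\lambda-\lambda^\circ\|\le Ct_j$ by Proposition 3.5. □

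For an inner iteration, define

$$\rho=\|(M-H^\circ)d^x\|/\|d^x\|,$$

with $\rho=0$ if $d^x=0$. We write $\rho_k$ for its value at the $k$th inner iteration of the whole run.

**Lemma 5.2** *Let Assumptions 2.1 and 2.2 hold and use Rule E. If $\rho_k\to0$, then for large $j$ every inner iteration of outer iteration $j$ accepts the unit step length and satisfies*

$$R(z+d)\le C(\rho+\eta_j)\,\eta_j .$$

See Appendix B.3 for the proof. We can now prove the main result.

**Theorem 5.3** *Let Assumptions 2.1 and 2.2 hold. Run Algorithm A with Rule E from any $z_1^1\in\mathcal Z_{\sigma^1}$ and any symmetric positive definite matrix. Then the following properties hold.*

- (i) *The penalty vector is stationary, $\lambda^j\to\lambda^\circ$, and $\sum_k\rho_k^2<\infty$.*
- (ii) *For large $j$, outer iteration $j$ starts at the extrapolated point and consists of one inner iteration, with unit step length.*
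- (iii) *One has $\sum_j(\mu^{j+1}/\mu^j)^3<\infty$. In particular, $\mu^j\to0$ q-superlinearly and $\mu^j\le(C/j)^{j/3}$.*
- (iv) *One has $\|x^j-x^*\|^2+|f(x^j)-f(x^*)|+\|s^j\|\le C\mu^j$, so $x^j\to x^*$ r-superlinearly. If strict complementarity fails, this convergence is q-superlinear.*

Proof. The first two assertions of (i) are Proposition 3.1 and Theorem 3.6. For the third, we need a rough bound on $K_J$. Since $\varepsilon_j\ge t_j$, one has $t_{j+1}\ge\frac14t_j^{4/3}$ once $t_j\le1$. Hence $\log(1/t_j)\le C(4/3)^j$. By Lemma 5.1, $\{G(z_1^j)\}$ is bounded and $P(z_1^j)\le C/t_j$. Proposition 4.1 gives $K_J\le C(4/3)^J$.

By (5.2) and Assumption 2.2, the pairs generated in outer iteration $j$ satisfy $\|\gamma-H^\circ\delta\|\le C2^{-j}\|\delta\|$ for large $j$. Therefore

$$\sum_{k:\ \delta_k\ne0}\frac{\|\gamma_k-H^\circ\delta_k\|}{\|\delta_k\|}\le C\sum_jK_j2^{-j}<\infty .$$

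Lemma B.1 (ii) yields $\sum_k\rho_k^2<\infty$.

Lemma 5.2 now applies. For large $j$, the first inner iteration takes a unit step and gives $R\le C(\rho+\eta_j)\eta_j\le\eta_j$. This proves (ii).

It also shows that $\varepsilon_j\le C(\rho_{K_j}+2^{-j})$ for large $j$, so $\sum_j\varepsilon_j^2<\infty$. By (5.1), the series $\sum_j\theta_j^6=\sum_j(\mu^{j+1}/\mu^j)^3$ converges. The inequality of arithmetic and geometric means gives $(\mu^{j+1}/\mu^1)^3\le(C/j)^j$, and (iii) follows.

The estimate in (iv) is (3.3). If $T\ne\emptyset$, Theorem 3.6 gives $\|x^j-x^*\|/t_j\to\|u\|>0$, while $t_{j+1}/t_j\to0$. □

## 6 Concluding remarks

The shift variables of [1] were introduced to allow infeasible starting points. They also remove the need for a constraint qualification in the local analysis, because the box $0<\lambda<\sigma$ selects one multiplier even from an unbounded set. In its final phase, the method of Theorem 5.3 solves one linear system and evaluates first derivatives at two points for each value of $\mu$.

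The existence of a multiplier cannot be dropped from Proposition 3.1, since it follows from the stationarity of $\{\sigma^j\}$ [1, Lemma 4.2 and Proposition 4.4]. Our analysis does not cover a Hessian that is positive definite only on the critical directions. The estimates are asymptotic, and we give no bound on the number of iterations before the final phase. Lastly, the rate obtained for the multipliers is only $\|\lambda^j-\lambda^\circ\|=O(2^{-j})$.

## A Uniform estimates for the merit function

### A.1 Residuals and level sets

Using (2.1) with the multiplier $\hat\lambda$, and $\hat w\hat y=\mu e$, we obtain

$$G(z)=\frac{\ell(x,\hat\lambda)-\ell(\hat x,\hat\lambda)}\mu+\Phi(\pi(z)),\qquad\Phi(\pi^w,\pi^y)=\sum_{i=1}^{2m}\big(h(\pi_i^w)+\tau h(\pi_i^w\pi_i^y)\big).\tag{A.1}$$

The function $\Phi$ does not depend on $\mu$. On the open positive orthant it is smooth and nonnegative, with compact level sets. It vanishes only at $e$, where its Hessian is positive definite.

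Proof of Lemma 3.2. Let $R(z)\le\frac12$. Since $\lambda^*<\sigma$, all the terms on the left of (3.1) are nonnegative. Hence $\|x-x^*\|^2\le C\mu$, $\|s\|\le C\mu$ and $\lambda_i^*w_i\le C\mu$ for $i\le m$. As $w_i\ge\mu/(2\lambda_i)$, this gives $\lambda\ge\lambda^*/C$. The identity

$$f(x)-f(x^*)=\ell(x,\lambda^*)-\ell(x^*,\lambda^*)+(\lambda^*)^\top(s-c(x))-(\lambda^*)^\top s$$

gives the bound on $f$. These estimates apply to $\hat z$, so $\hat x\in\Omega$.

Now let $x\in\Omega$ and $\lambda\ge\beta\lambda^*$. The function $\ell(\cdot,\lambda)-\beta\ell(\cdot,\lambda^*)$ is convex, so $\ell(\cdot,\lambda)$ has modulus $\beta\kappa$ on $\Omega$. Using (2.1) with the multiplier $\lambda$ at both $(x,s)$ and $(\hat x,\hat s)$, we get

$$\frac{\varphi(x,s)-\varphi(\hat x,\hat s)}\mu=\frac{\ell(x,\lambda)-\ell(\hat x,\lambda)}\mu+\sum_i\big(h(v_i)-h(\hat w_iy_i/\mu)\big)\le\frac{P(z)^2}{2\beta\kappa}+\sum_ih(v_i).$$

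This proves (3.2), which implies the last bound in (3.3). □

Proof of Lemma 3.3. The convex function $\ell(\cdot,\hat\lambda)$ is minimized at $\hat x$. Its gradient is uniformly Lipschitz because $0<\hat\lambda<\sigma$. By (3.3) at $\hat z$, it is uniformly strongly convex on the ball of center $\hat x$ and radius $r_0/2$. Both terms in (A.1) are nonnegative. So, for small $\mu$, the bound $G\le\Delta$ confines $x$ to that ball and $\pi$ to $\{\Phi\le\Delta\}$. There the two terms are equivalent to $\|x-\hat x\|^2/\mu$ and to $\|\pi-e\|^2$. The bounds on $x$ and $\lambda$ follow from those on $\hat x$ and $\hat\lambda$. Conversely, $E\le\frac12$ puts all the components of $\pi$ in $[\frac12,\frac32]$, and (A.1) gives $G\le CE^2$. □

### A.2 Decrease along a step

Given $C_0>0$, we call an inner iteration *good* if

$$\|d^x\|^2\le C_0(d^x)^\top Md^x\qquad\text{and}\qquad\|Md^x\|\le C_0\|d^x\|.\tag{A.2}$$

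We measure the direction by $\nu=\|d^x\|/t+\|a\|+\|b\|$, and we write $\pi(\alpha)=\pi(z+\alpha d)$ and $\phi(\alpha)=G(z+\alpha d)$.

**Lemma A.1** *Let Assumption 2.1 hold and fix $\Delta$ and $C_0$. There is $\beta\in(0,1)$ such that, for small $\mu$, every good iteration from a point with $G(z)\le\Delta$ satisfies*

$$\nu^2\asymp D\asymp G(z),\qquad\alpha\ge\beta,\qquad G(z_+)\le(1-\beta)^2G(z).$$

Proof. We may assume $d\ne0$, since otherwise $z=\hat z$. By Lemma 3.3, the components of $\pi(0)$ and $v$ are bounded and bounded away from zero. One has $\pi'(0)=\pi(0)\,(a,b)$. Since $\hat w_i=\mu/\hat y_i\ge\mu/\|\sigma\|_\infty$, the derivative $\pi'$ is Lipschitz with constant $C\|d^x\|^2/\mu\le C\nu^2$.

There is therefore $\beta_0>0$ such that $\pi(\alpha)$ stays in a fixed compact subset of the open positive orthant for $0\le\alpha\le\beta_0/\nu$. On this interval, $z+\alpha d\in\mathcal Z_\sigma$ and, by (A.1), $\phi'$ is Lipschitz with constant $C\nu^2$. Thus

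$$\phi(\alpha)\le\phi(0)-\alpha D+C\alpha^2\nu^2 .\tag{A.3}$$

Write $E=E(z)$. Since $\|\nabla_x\ell(x,\hat\lambda)\|\le CtE$ and $\|\nabla\Phi(\pi(0))\|\le CE$, formula (A.1) gives $D=-\phi'(0)\le C\nu E$. On the other hand, (2.3), (A.2) and $b=e/v-e-a$ give $\nu^2\le CD$. Hence

$$\nu^2\le CD\le C\nu E.\tag{A.4}$$

We next prove $E\le C\nu$. By (2.2), $\nabla_x\ell(x,\lambda+d^\lambda)=-Md^x$ and $y_i(1+b_i)-\mu/w_i=-y_ia_i$. Express $\varphi$ through (2.1) with the multiplier $\lambda+d^\lambda$ and differentiate at $(x,s)$. The convexity of $\varphi$ then gives

$$\varphi(x,s)-\varphi(\hat x,\hat s)\le(d^x)^\top M(\hat x-x)+\sum_iy_ia_i\tilde w_i,$$

where $\tilde w=(\hat s-s-\nabla c(x)^\top(\hat x-x),\ \hat s-s)$. One has $\tilde w=\hat w-w+O(\|\hat x-x\|^2)$, so $|y_i\tilde w_i|\le C\mu E$. By (A.2), the right-hand side above is at most $C\mu\nu E$. Since $h(r)\le(1-r)^2/r$, one also has $\tau\sum_ih(v_i)\le D\le C\nu E$. Therefore $G(z)\le C\nu E$, and Lemma 3.3 gives $E\le C\nu$. With (A.4), this proves $\nu^2\asymp D\asymp G(z)$.

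In particular, $\nu$ is bounded. By (A.3), all step lengths below a positive constant are admissible and satisfy (2.4). Backtracking thus returns a step length bounded away from zero. The last assertion follows from (2.4) and $D\ge G(z)/C$, after decreasing $\beta$. □

## B Analysis of the BFGS iterations

### B.1 The matrices

The following lemma is essentially due to Byrd and Nocedal [4]. We include a proof because we need the two quantitative bounds.

**Lemma B.1** *Let $\{M_k\}$ be generated by the update in (2.5) from a positive definite matrix and from pairs with $\gamma_k^\top\delta_k>0$. Set $\chi_k=\|M_k\delta_k\|^2/\delta_k^\top M_k\delta_k$.*

- (i) *If $\gamma_k^\top\delta_k\ge\|\delta_k\|^2/C$ and $\|\gamma_k\|\le C\|\delta_k\|$ for all $k$, then $\sum_{i\le k}\chi_i\le Ck$. Moreover, there is $C_0$ such that, for every $k$, at least half of the first $k$ indices satisfy (A.2) with $\delta$ in place of $d^x$.*
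- (ii) *If $\sum_k\|\gamma_k-H\delta_k\|/\|\delta_k\|<\infty$ for a symmetric positive definite $H$, then $\sum_k\|(M_k-H)\delta_k\|^2/\|\delta_k\|^2<\infty$.*

Proof. Let $\Psi(M)=\operatorname{tr}M-\log\det M>0$ and $q_k=\delta_k^\top M_k\delta_k/\|\delta_k\|^2\le\chi_k$. The trace and determinant formulas for the BFGS update give

$$\Psi(M_{k+1})=\Psi(M_k)-\big[\chi_k-q_k+h(q_k)\big]+\Big(\frac{\|\gamma_k\|^2}{\gamma_k^\top\delta_k}-1-\log\frac{\gamma_k^\top\delta_k}{\|\delta_k\|^2}\Big).$$

In case (i), the last term is bounded. The first $k$ brackets, which are nonnegative, thus have sum at most $Ck$. Since $q\le2h(q)+2$, this bounds $\sum_{i\le k}\chi_i$. At least half of these brackets are at most $2C$. For those indices, $q_i$, $1/q_i$ and $\chi_i$ are bounded, which gives (A.2).

In case (ii), a linear change of variables reduces the claim to $H=I$. The last term is then summable, and so are the brackets. In particular $q_k\to1$. It remains to observe that

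$$\frac{\|(M_k-I)\delta_k\|^2}{\|\delta_k\|^2}=q_k(\chi_k-q_k)+(q_k-1)^2.\qquad\square$$

### B.2 The number of iterations

Proof of Proposition 4.1. Put $L_j=\log((1+P(z_1^j))/\eta_j)\ge\log2$. We may discard finitely many outer iterations. All the remaining inner iterates satisfy $G\le\Delta$ for a fixed $\Delta$. By Lemma 3.3, they have $x\in\Omega$ and $\lambda^*/C\le\lambda<\sigma$. Lemma B.1 (i) therefore applies to the whole sequence of updates, across outer iterations. Iterations with $\delta=0$ are good, and we give them $\chi=0$.

From (2.2) and (2.5),

$$\nabla_x\ell(x_+,\lambda_+)=(1-\alpha)\nabla_x\ell(x,\lambda)+\gamma-M\delta .$$

Lemma 3.3 gives $\|\gamma\|\le C\|\delta\|\le Ct\sqrt{G(z)}$. By (2.3) and (2.4), $\|M\delta\|^2\le\chi\alpha^2\mu D\le\chi\mu G(z)/\omega$. Hence, for a constant $C_1$,

$$P(z_+)\le(1-\alpha)P(z)+C_1(1+\chi)\sqrt{G(z)} .$$

Let $Q=P+\Gamma\sqrt G$, where $\Gamma\ge1$ is chosen below. Let $I=1$ for a good iteration and $I=0$ otherwise. By Lemma A.1 and the monotonicity of $G$,

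$$Q(z_+)\le Q(z)\exp\big(-\beta I+C_1(1+\chi)/\Gamma\big).\tag{B.1}$$

Let $k$ be the number of retained inner iterations up to the end of outer iteration $J$. By Lemma B.1 (i), we can fix $\Gamma$, independently of $J$, so that the terms $C_1(1+\chi)/\Gamma$ have sum at most $\beta k/4$.

Now omit the last inner iteration of each outer iteration. At least $k/2-J$ good iterations remain. By (B.1), the sum of $\log(Q(z_+)/Q(z))$ over the remaining iterations is at most $-\beta k/4+\beta J$.

On the other hand, Lemma 3.3 gives $R\le CQ$. A point that fails the stopping test of outer iteration $j$ therefore has $Q\ge\eta_j/C$. Since $Q(z_1^j)\le C(1+P(z_1^j))$, outer iteration $j$ contributes at least $-CL_j$ to the same sum. We conclude that $\beta k/4\le\beta J+C\sum_{j\le J}L_j$, which proves the result. □

### B.3 The unit step length

Proof of Lemma 5.2. We may assume $d\ne0$. All limits are taken as $j\to\infty$. Since $\rho\to0$ and $H^\circ$ is positive definite, the iterations are eventually good for a fixed $C_0$. Lemmas A.1 and 5.1 give $\nu^2\asymp D$ and $\nu\le C\eta_j$. By the first part of the proof of Lemma A.1, $z+\alpha d\in\mathcal Z_\sigma$ for $\alpha\in[0,2]$. On this interval,

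$$\pi(\alpha)=e+O(\eta_j),\qquad\pi'(\alpha)=(a,b)+O(\eta_j\nu),\qquad\pi''(\alpha)=O(\nu^2).\tag{B.2}$$

Moreover, $x+\alpha d^x=x^*+O(\eta_j)$, and both $\lambda+d^\lambda$ and $\hat\lambda$ equal $\lambda^\circ+O(\eta_j)$.

We first estimate the residual at $z+d$. By (2.2) and Assumption 2.2,

$$\nabla_x\ell(x+d^x,\lambda+d^\lambda)=(H^\circ-M)d^x+O(\eta_j\|d^x\|).$$

Since $w_i\ge\mu/C$ and $v_i(1+a_i+b_i)=1$, one also has

$$v_i(z+d)=v_i\big(1+a_i+O(\nu^2)\big)(1+b_i)=1+O(\nu^2).$$

Thus $R(z+d)\le C(\rho+\eta_j)\nu$, which gives the announced bound. By (3.3), $\phi(1)=o(\nu^2)$.

It remains to check (2.4). On $[0,2]$, one has $\phi\ge0$ and $|\phi''|\le C\nu^2$. Expanding $\phi(1\pm r)$ gives $|\phi'(1)|\le\phi(1)/r+Cr\nu^2$ for every $r\in(0,1]$. Hence $\phi'(1)=o(\nu^2)$. From (A.1), (B.2) and $\nabla\Phi(e)=0$, we get

$$\phi''(\alpha)=\frac{(d^x)^\top H^\circ d^x}\mu+(a,b)^\top\nabla^2\Phi(e)\,(a,b)+o(\nu^2),$$

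uniformly on $[0,1]$. The first two terms do not depend on $\alpha$, so the trapezoidal rule for $\phi'$ yields

$$\phi(1)-\phi(0)=\tfrac12\big(\phi'(0)+\phi'(1)\big)+o(\nu^2)=-\tfrac12D+o(D).$$

Since $\omega<\frac12$, condition (2.4) holds with $\alpha=1$ for large $j$. □

## References

[1] P. Armand. A quasi-Newton penalty barrier method for convex minimization problems. Rapport de recherche 2002-01, LACO, Université de Limoges, 2002.

[2] P. Armand, J. Ch. Gilbert, and S. Jan-Jégou. A feasible BFGS interior point algorithm for solving convex minimization problems. *SIAM J. Optim.*, 11:199–222, 2000.

[3] P. Armand, J. Ch. Gilbert, and S. Jan-Jégou. A BFGS-IP algorithm for solving strongly convex optimization problems with feasibility enforced by an exact penalty approach. *Math. Program.*, 92:393–424, 2002.

[4] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

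[5] D. Fernández. A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems. *Math. Program.*, 137:199–223, 2013.

[6] D. Fernández and M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. *Math. Program.*, 125:47–73, 2010.

[7] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York, 1968.

[8] J. Gondzio and F. N. C. Sobral. Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming. arXiv:2208.08771, 2022.

[9] G. Haeser, O. Hinder, and Y. Ye. On the behavior of Lagrange multipliers in convex and non-convex infeasible interior point methods. arXiv:1707.07327, 2017.

[10] F. Hamad and O. Hinder. An adaptive interior-point method with backtracking line search for convex constrained optimization. arXiv:2607.12318, 2026.

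[11] Q. Jin and A. Mokhtari. Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance. arXiv:2507.00361, 2025.

[12] K. Jittorntrum and M. R. Osborne. Trajectory analysis and extrapolation in barrier function methods. *J. Austral. Math. Soc. Ser. B*, 20:352–369, 1978.

[13] S. Mizuno. A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Math. Oper. Res.*, 21:382–400, 1996.

[14] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.*, 3:131–155, 1994.

[15] D. Ralph and S. J. Wright. Superlinear convergence of an interior-point method despite dependent constraints. *Math. Oper. Res.*, 25:179–194, 2000.

[16] J. Stoer, M. Wechs, and S. Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Math. Oper. Res.*, 23:832–862, 1998.

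[17] J. F. Sturm. Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. *Math. Oper. Res.*, 24:72–94, 1999.

[18] L. N. Vicente and S. J. Wright. Local convergence of a primal-dual method for degenerate nonlinear programming. *Comput. Optim. Appl.*, 22:311–328, 2002.

[19] S. J. Wright and D. Orban. Properties of the log-barrier function on degenerate nonlinear programs. *Math. Oper. Res.*, 27:585–613, 2002.

[20] H. Yamashita and H. Yabe. Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization. *Math. Program.*, 75:377–397, 1996.
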